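\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{A short proof of the convergence of importance sampling\\ with transformed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is concerned with the consistency of importance samplers in which
some of the weights are clipped before normalization. Koblents and M\'{\i}guez
proved that, when the weights are bounded and the clipped fraction vanishes,
the resulting estimates of integrals of bounded functions converge almost
surely. Their proof, like the later ones, treats the estimate as a quotient and
has to control its random denominator. We give a proof in which the denominator
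is never estimated. The estimate lies below a given level exactly when one
unnormalized sum is negative, and the sign of that sum is settled by two
one-line inequalities. The only probabilistic tools are Markov's inequality and
the first Borel--Cantelli lemma.

As by-products, we recover the known error rates and show that, for a single
growing sample and a transformation that never increases a weight, the
boundedness assumptions can be dropped.
\end{abstract}

\section{Introduction}
\label{sIntro}

Integrals with respect to a posterior distribution are often approximated by
importance sampling (IS), or by iterative versions of it such as population
Monte Carlo (PMC) \cite{Cappe04}. These methods perform badly when a few
samples carry nearly all of the weight. The nonlinear PMC scheme of Koblents
and M\'{\i}guez \cite{KM12} counters this effect by transforming the weights,
typically by clipping the $M_T$ largest out of $M$. Clipping introduces a bias
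and, as the threshold depends on the whole sample, it makes the weights
dependent. The main theorem of \cite{KM12} states that the approximate
integrals nevertheless converge almost surely (a.s.), provided that the weights
are bounded and $M_T/M\to 0$.

The proof in \cite{KM12} links the clipped approximation to the standard one
through an unnormalized ``bridge'' measure. Two lemmas bound the two resulting
differences by means of Hoeffding's inequality, a third one combines them, and
the a.s.\ consistency of standard IS is then quoted.

Later analyses allow for inexact weights and provide error rates
\cite{KM14,KMRS15,MMZ15,MMV18}. The most direct argument that we know of is due
to M\'{\i}guez, Mari\~no and V\'azquez \cite[Theorem 1]{MMV18}. It is stated for
$M_T\le\sqrt M$, but it also gives consistency when $M_T/M\to0$. It dispenses
with the bridge measure and splits the error of the quotient into the errors of
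its numerator and its denominator. Each of them is split again into a clipping
error and a Monte Carlo error, and the latter is handled with moment
inequalities. Related ways of modifying the weights are studied in
\cite{Ionides08,Martino18,Vehtari24}.

In this paper we prove the theorem of \cite{KM12}, at full strength, without
any decomposition of the error. Whether a weighted mean lies below a given
level does not depend on how the weights are normalized. Hence it is enough to
find the sign of a single sum, which exceeds a sum of independent terms with
negative mean by at most $M_T$.

The ingredients are classical. Locating an estimator through the sign of a
monotone estimating function is a standard device for M-estimators
\cite{Huber64}, \cite[Lemma 5.10]{vdV98}. Catoni \cite{Catoni12} combines it
with exponential moments, and Owen \cite{Owen25} uses it to prove the
consistency of a variant of self-normalized IS. The exponential form of
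Markov's inequality is due to Bernstein and Chernoff \cite{Chernoff52}, and
bounding the effect of clipping by counting the altered terms is already done
in \cite{KM12}. Our contribution is to observe that, with the sign device,
this count is the only part of the earlier analyses of clipping that is needed.

Sections \ref{sNotation} and \ref{sProblem} fix the notation and describe the
sampler. Section \ref{sAnalysis} contains the theorem, its complete proof, a
comparison with the earlier proofs and some by-products. We conclude in Section
\ref{sConclusion}. The appendices concern the by-products only.

\section{Notation}
\label{sNotation}

We keep to the symbols of \cite{KM12}. All functions and weight transformations
are assumed to be measurable.

\begin{itemize}
\item $B(\RR^K)$ consists of the functions $f:\RR^K\to\RR$ with
$\|f\|_\infty=\sup_{\bt}|f(\bt)|<\infty$.
\item $(f,\mu)$ is the integral of $f$ against a measure $\mu$. A probability
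density function (pdf) is identified with the measure that it defines.
\item $\delta_{\bt}$ is the unit point mass at $\bt$.
\item $\PP\{\cdot\}$ and $E[\cdot]$ stand for probability and expectation, and
i.i.d.\ means independent and identically distributed.
\end{itemize}

\section{Problem Statement}
\label{sProblem}

Let $\pi$ be a target pdf on $\RR^K$, available through a function $h=a\pi$
with an unknown constant $a>0$. Let $q$ be a proposal pdf which is positive
wherever $\pi$ is. The weight function is $g=h/q$ on $\{q>0\}$ and $g=0$
elsewhere. (If $q$ can only be evaluated up to a constant, that constant is
absorbed into $a$.) Since $gq=a\pi$, we have
\begin{equation}
(fg,q)=a\,(f,\pi)\quad\mbox{for every $\pi$-integrable $f$.}
\label{eqChange}
\end{equation}

Given i.i.d.\ samples $\bt^{(1)},\ldots,\bt^{(M)}$ from $q$, nonlinear IS
replaces the standard weights $g(\bt^{(i)})$ by transformed weights
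$\bar w^{(i)*}\ge0$. The standard and the nonlinear approximations of $\pi$
are, respectively,
\begin{equation*}
\pi^M=\frac{\sum_{i=1}^M g(\bt^{(i)})\,\delta_{\bt^{(i)}}}{\sum_{i=1}^M g(\bt^{(i)})}
\quad\mbox{and}\quad
\bar\pi^M=\frac{\sum_{i=1}^M \bar w^{(i)*}\,\delta_{\bt^{(i)}}}{\sum_{i=1}^M \bar w^{(i)*}},
\end{equation*}
each of them being defined when its denominator is positive. Our goal is to
show that $(f,\bar\pi^M)\to(f,\pi)$ a.s.\ as $M\to\infty$. As in \cite{KM12},
the proposal is fixed, which corresponds to one iteration of the PMC scheme.

\section{Convergence of nonlinear importance sampling}
\label{sAnalysis}

\subsection{Basic assumptions}

Let $M_T<M$ be a nonnegative integer that depends on $M$. All that we require
of the transformation is that
\begin{equation}
\left.
\begin{array}{ll}
0\le \bar w^{(i)*}\le\|g\|_\infty &\mbox{for every } i,\\[2pt]
\bar w^{(i)*}=g(\bt^{(i)}) &\mbox{for all but at most $M_T$ indices } i.
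\end{array}
\right\}
\label{eqClip}
\end{equation}
The altered indices and their new weights may depend on the whole sample in any
way. In \cite[Theorem 1]{KM12}, $M_T$ weights selected by rank are replaced by
positive values not exceeding a constant $C\le\|g\|_\infty$, and the others are
kept. This is a special case of (\ref{eqClip}).

We do not assume that $g>0$. Nor do we assume any relation between the samples
used for different values of $M$: they may be extended one point at a time or
drawn afresh.

\subsection{Asymptotic convergence}

The following statement contains \cite[Theorem 1]{KM12}.

\begin{theorem}\label{thMain}
Let $g\in B(\RR^K)$, let (\ref{eqClip}) hold and let $M_T/M\to0$. Then, a.s.,
$\bar\pi^M$ is defined for all large $M$, and each $f\in B(\RR^K)$ satisfies
\begin{equation*}
\lim_{M\to\infty}\left|(f,\bar\pi^M)-(f,\pi)\right|=0\quad\mbox{a.s.}
\end{equation*}
\end{theorem}

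\noindent{\bf Proof}: Rescaling $h$ and all the weights by a common factor, and
shifting and rescaling $f$, we may assume that $\|g\|_\infty=1$, $(f,\pi)=0$
and $|f|\le\frac12$. Fix $0<\epsilon\le\frac12$ and put $\lambda=a\epsilon/2$.
The variables $X_i=g(\bt^{(i)})\,(f(\bt^{(i)})-\epsilon)$ are i.i.d., lie in
$[-1,1]$ and, by (\ref{eqChange}), have mean $-2\lambda$; in particular
$0<\lambda<1$. At most $M_T$ weights are altered, each by at most $1$, so
\begin{equation}
S_M:=\sum_{i=1}^M\bar w^{(i)*}\left(f(\bt^{(i)})-\epsilon\right)
\;\le\; M_T+\sum_{i=1}^M X_i .
\label{eqSum}
\end{equation}
Markov's inequality and the bound $e^x\le1+x+x^2$, valid for $|x|\le1$, now
give
\begin{equation}
\PP\{S_M\ge0\}\;\le\; e^{\lambda M_T}\left(E\left[e^{\lambda X_1}\right]\right)^M
\;\le\; e^{\lambda M_T}\left(1-2\lambda^2+\lambda^2\right)^M
\;\le\; e^{\lambda M_T-\lambda^2M}.
\label{eqTail}
\end{equation}
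This is summable in $M$ because $M_T/M\to0$. By the Borel--Cantelli lemma,
a.s.\ $S_M<0$ for all large $M$. But $S_M<0$ says precisely that the
transformed weights are not all zero and that $(f,\bar\pi^M)<\epsilon$.
Applying this to $f$ and $-f$, with $\epsilon=\frac12,\frac13,\ldots$,
completes the proof. \qed

\subsection{Comparison of proofs}

Table \ref{tCompare} lists what each argument uses. For \cite{MMV18} we count
only the steps that remain when the weights are exact.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{2.6cm}||p{3.8cm}|p{3.8cm}|p{3.3cm}|}
\hline
 & Proof in \cite{KM12} & Proof in \cite{MMV18} & Proof above\\
\hline\hline
Splitting of the error & three terms, through two intermediate measures &
numerator and denominator, each split in two & none\\
\hline
Normalizing sums & two lower tail bounds & shown to converge & not estimated\\
\hline
Results quoted & Hoeffding's inequality, consistency of IS, Borel--Cantelli &
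$L_p$ bounds for i.i.d.\ sums, a lemma turning them into a.s.\ bounds &
Markov's inequality, Borel--Cantelli\\
\hline
\end{tabular}
\caption{Ingredients of three proofs of a.s.\ convergence.}
\label{tCompare}
\end{table}

The quotient argument can be shortened if the samples are the first $M$ terms
of one i.i.d.\ sequence and the strong law of large numbers is taken for
granted. One then bounds the clipping errors of the numerator and the
denominator, applies the strong law to each and divides the limits. On the same
terms our proof shrinks to (\ref{eqSum}) alone, since one use of the strong law
gives $\limsup_M S_M/M\le-a\epsilon<0$.

We have kept (\ref{eqTail}) for two reasons. First, it also covers samples
that are redrawn for each $M$. Second, Theorem \ref{thMain} with $q=\pi$ and
$M_T=0$ {\em is} the strong law for bounded variables, so quoting that law
would leave the probabilistic part of the theorem to the reference. The proof
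above is the usual exponential proof of this special case, with the one extra
term $M_T$.

\subsection{Error bounds and unbounded weights}

The shorter proof still yields the known rates. Let $g\in B(\RR^K)$, let
(\ref{eqClip}) hold and put $\rho=a/\|g\|_\infty\in(0,1]$. If $f$ is scaled so
that $|f-(f,\pi)|\le\frac12$, then (\ref{eqTail}) shows that, for every $M$ and
every $0<\epsilon\le\frac12$,
\begin{equation*}
\PP\left\{\bar\pi^M\mbox{ is defined and }
\left|(f,\bar\pi^M)-(f,\pi)\right|<\epsilon\right\}
\ge 1-2\exp\left(\frac{\rho\epsilon M_T}{2}-\frac{\rho^2\epsilon^2M}{4}\right).
\end{equation*}
For $M_T\le\sqrt M$ and $\epsilon=M^{-1/2+\eta}$, with $0<\eta<\frac12$, the
exponent is at most $\rho M^{\eta}/2-\rho^2M^{2\eta}/4$. The exceptional
probabilities are then summable, so the error is a.s.\ $O(M^{-1/2+\eta})$. This
is the rate of \cite{MMV18}, here for exact weights.

The distance between $\bar\pi^M$ and $\pi^M$, which is the subject of
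\cite[Lemma 3]{KM12}, plays no role in our proof. It is of interest in itself,
however, and it can also be bounded by centering $f$.

\begin{proposition}\label{pDistortion}
Let $g\in B(\RR^K)$, let (\ref{eqClip}) hold and let $M_T\le\rho M/2$. With
probability at least $1-\exp(-\rho^2M/16)$, both $\pi^M$ and $\bar\pi^M$ are
defined and
\begin{equation*}
\left|(f,\bar\pi^M)-(f,\pi^M)\right|\le\frac{4\|f\|_\infty}{\rho}\,\frac{M_T}{M}
\quad\mbox{for all } f\in B(\RR^K).
\end{equation*}
\end{proposition}
\noindent{\bf Proof}: Given in Appendix \ref{aDistortion}.

\medskip
Finally, hard clipping never increases a weight. For transformations with this
property, the sign argument works under the same integrability condition as
standard IS.

\begin{proposition}\label{pUnbounded}
Let $\bt^{(1)},\ldots,\bt^{(M)}$ be the first $M$ terms of one i.i.d.\ sequence
with pdf $q$, and allow $g$ to be unbounded. Suppose that
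$0\le\bar w^{(i)*}\le g(\bt^{(i)})$ for every $i$, that
$\bar w^{(i)*}=g(\bt^{(i)})$ for all but at most $M_T$ indices, and that
$M_T/M\to0$. Then $(f,\bar\pi^M)\to(f,\pi)$ a.s.\ whenever $(|f|,\pi)<\infty$.
\end{proposition}
\noindent{\bf Proof}: Given in Appendix \ref{aUnbounded}.

\section{Conclusion}
\label{sConclusion}

We have given a self-contained proof of the theorem of Koblents and M\'{\i}guez
on the a.s.\ convergence of IS with clipped weights. A one-sided error bound for
the normalized estimate is a statement about the sign of an unnormalized sum.
That sum has a negative drift of order $M$, which $o(M)$ bounded alterations
cannot reverse. The same approach yields explicit error bounds and, after a
truncation, covers unbounded weights and integrands.

\appendix

\section{Proof of Proposition \ref{pDistortion}}
\label{aDistortion}

Rescale so that $\|g\|_\infty=1$, hence $a=\rho$, and let
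$W=\sum_{i=1}^M g(\bt^{(i)})$. The variables $\rho/2-g(\bt^{(i)})$ are i.i.d.,
lie in $[-1,1]$ and have mean $-2\lambda$ with $\lambda=\rho/4$. The
computation in (\ref{eqTail}), without the term $M_T$, gives
$\PP\{W\le\rho M/2\}\le\exp(-\rho^2M/16)$.

Suppose that $W>\rho M/2$. Then $\sum_i\bar w^{(i)*}\ge W-M_T>0$, so both
measures are defined. The number $m=(f,\bar\pi^M)$ satisfies
$|m|\le\|f\|_\infty$ and $\sum_i\bar w^{(i)*}(f(\bt^{(i)})-m)=0$. Therefore
\begin{equation*}
W\left|(f,\pi^M)-m\right|
=\left|\sum_{i=1}^M\left(g(\bt^{(i)})-\bar w^{(i)*}\right)\left(f(\bt^{(i)})-m\right)\right|
\le2\|f\|_\infty M_T,
\end{equation*}
and it remains to divide by $W>\rho M/2$. \qed

\section{Proof of Proposition \ref{pUnbounded}}
\label{aUnbounded}

Here we use Kolmogorov's strong law: the averages of an i.i.d.\ sequence of
integrable variables converge a.s.\ to their common mean \cite{Williams91}.

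Assume that $(f,\pi)=0$, fix $\epsilon>0$ and define $X_i$ and $S_M$ as in the
proof of Theorem \ref{thMain}. By (\ref{eqChange}), $X_1$ is integrable with
mean $-a\epsilon<0$. By dominated convergence, there is $b>0$ such that
$E[\max(X_1,-b)]<0$. An unaltered term of $S_M$ equals $X_i\le\max(X_i,-b)$. An
altered term lies between $0$ and $X_i$, so it is at most $\max(X_i,-b)+b$.
Hence
\begin{equation*}
S_M\le bM_T+\sum_{i=1}^M\max(X_i,-b),
\end{equation*}
and the strong law gives $\limsup_M S_M/M<0$ a.s. Thus, a.s.\ for all large
$M$, the measure $\bar\pi^M$ is defined and $(f,\bar\pi^M)<\epsilon$. Apply this
to $f$ and $-f$ with $\epsilon=\frac12,\frac13,\ldots$ \qed

\end{document}
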